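\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\mathop{\rm Tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\dd}{\mathrm{d}}
\begin{document}
\title{Exact quantum capacity of a two-terminal amplifying random medium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine the quantum and secret-key capacities of a linear amplifying medium with complete population inversion and arbitrary scattering. Sender and receiver control all incoming and outgoing modes at their own end, may communicate classically, and have no power constraint. Both capacities are given exactly by one eigenvalue problem for the scattering matrix, and they are unchanged if gain is replaced by zero-temperature absorption. After averaging over independent uniform propagation phases, the capacity is a convex and nonincreasing function of the gain in each part of the medium, for any geometry and any number of modes. For an isotropic waveguide in the many-mode diffusive limit we calculate it explicitly. At the laser threshold it is a universal multiple of the conductance of the unpumped waveguide.
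\end{abstract}
\maketitle

The rate at which classical information can be sent through an optical system grows without bound as the input power is raised. The rate for qubits or secret bits saturates, at a value that is a property of the system alone. For one mode with transmission probability $\eta$, or with quantum-limited gain $1/\eta$, this value is $-\log_2(1-\eta)$ if classical communication is free \cite{Pir17,Wil17}. Recent work has extended this result to finite power \cite{Pir26,Fal26} and to multimode and fading loss \cite{Spe26}, and has studied the capacities of random multimode channels \cite{Pop26,Cul26}. In all these problems light enters at one end and leaves at the other.

A scattering medium also reflects. The sender can collect what comes back, and the receiver can send in light of his own. Without loss or gain, squeezed light can undo the effect of reflection altogether \cite{Zha18}. With loss, the capacity is known for a single input that is split over several outputs \cite{Tak17}. For devices with inputs and outputs on both sides there are general upper bounds \cite{Das20} and achievable rates \cite{Wan23}, but to our knowledge no exact capacity has been found for a general linear medium with loss or gain.

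The interplay of scattering and gain was first examined from this point of view by Tworzyd\l o and Beenakker \cite{Two02}, who asked whether pumping a disordered waveguide raises or lowers its capacity. They treated classical information at fixed power, with one input mode and one output mode. Gain could then either help or harm, and the capacity approached a disorder-independent limit at the laser threshold. Here we solve the corresponding problem for quantum and secret information, with all modes accessible and the power unconstrained. We first obtain the capacity of an individual medium from its scattering matrix. We then show that, on average over propagation phases, more gain never helps, wherever it is applied. Finally we calculate the capacity of a many-mode diffusive waveguide up to the laser threshold. The classical capacity at fixed power is a different quantity, and we make no claim about it.

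We consider a medium with two terminals, $A$ (the sender) and $B$ (the receiver), which carry $N_A$ and $N_B$ modes at a single frequency. The projectors on these modes are $P_A$ and $P_B$. The scattering matrix
\begin{equation}
S=\begin{pmatrix} r' & t'\\ t & r\end{pmatrix}
\end{equation}
has dimension $n=N_A+N_B$, with $t$ the transmission matrix from $A$ to $B$. We call the medium amplifying if $SS^\dagger-1$ is positive definite and absorbing if it is negative definite. Upper signs will refer to amplification and lower signs to absorption. The input-output relations in the two cases are \cite{Bee98}
\begin{equation}
a^{\rm out}=Sa^{\rm in}+Ub^\dagger,\qquad a^{\rm out}=Sa^{\rm in}+Ub,\qquad UU^\dagger=\pm(SS^\dagger-1).
\label{io}
\end{equation}
The $n$ internal modes $b$ are in the vacuum state at each use, which means complete population inversion or zero temperature, respectively. Our results are statements about Eq.\ (\ref{io}), which describes a real amplifier only below the laser threshold.

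The parties start from a separable state and use the medium $m$ times. Before, between, and after the uses they may perform any local operations, with quantum memories, and exchange classical messages. Their aim is a maximally entangled state of Schmidt rank $d$, with which $\log_2d$ qubits can be teleported. A weaker aim is a private state with key dimension $d$, which is equivalent to $\log_2 d$ secret bits \cite{Hor09,Wil17}. The quantum and secret-key capacities are the suprema of the rates $m^{-1}\log_2d$ at which these targets can be reached with a fidelity that tends to one.

We will express both capacities through the roots $x_1,\ldots,x_n$ of
\begin{equation}
\det\bigl[SP_AS^\dagger-P_A-x\,(SS^\dagger-1)\bigr]=0.
\label{pencil}
\end{equation}
The roots are real because $SS^\dagger-1$ is definite. A unitary rotation of the modes $b$ leaves their vacuum invariant, so we may choose $U$ such that
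\begin{equation}
\pm(SP_AS^\dagger-P_A)=UXU^\dagger,\qquad \pm(SP_BS^\dagger-P_B)=U(1-X)U^\dagger,\qquad X=\diag(x_k).
\label{diagonal}
\end{equation}
For an absorbing medium the Rayleigh quotient $(|P_Av|^2-|P_AS^\dagger v|^2)/(|v|^2-|S^\dagger v|^2)$ is $\geq1$ if $v=P_Av$ and $\leq0$ if $v=P_Bv$. By the min-max principle, $N_A$ roots are $\geq1$ and $N_B$ roots are $\leq0$. The same holds for an amplifying medium, because Eq.\ (\ref{pencil}) has the same roots for $S$ and $S^{-1}$. We can therefore define numbers $\eta_k\in[0,1)$ and a function $K$ by
\begin{equation}
\max(x_k,1-x_k)=\frac{1}{1-\eta_k},\qquad K(S)=-\sum_{k=1}^n\log_2(1-\eta_k).
\label{K}
\end{equation}

Let $\Lambda=P_A+e^{i\theta}P_B$. Equation (\ref{diagonal}) gives $\pm(S\Lambda^\dagger S^\dagger-\Lambda^\dagger)=U[X+e^{-i\theta}(1-X)]U^\dagger$, and a cyclic permutation inside the determinant yields
\begin{equation}
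\left|\frac{\det(1-\Lambda^\dagger S^\dagger\Lambda S)}{\det(1-S^\dagger S)}\right|=\prod_{k=1}^n\frac{|1-\eta_ke^{i\theta}|}{1-\eta_k}.
\label{counting}
\end{equation}
(Determinants of this type are familiar from counting statistics \cite{Lev93}.) The average over $\theta$ of the base-two logarithm of Eq.\ (\ref{counting}) is $K(S)$. The left-hand side is invariant under $S\to S^\dagger$, $\theta\to-\theta$, hence
\begin{equation}
K(S)=K(S^\dagger)=K(S^{-1}),
\label{dual}
\end{equation}
the last equality for invertible $S$. As we will see, $S\to(S^\dagger)^{-1}$ exchanges gain and absorption. Such a duality is known for the localization length \cite{Paa96} and for single-mode one-way channels \cite{Pir17,Low26}.

To show that $K$ is the capacity, we let each party entangle every incoming mode with an idler mode that he keeps. The pairs are in the two-mode squeezed vacuum, in which the quadrature variances of $a^{\rm in}+c^\dagger$ and $a^{\rm in}-c^\dagger$ are $\mu$ and $1/\mu$ times their vacuum values ($c$ is the vector of idlers). For later use we allow the mode $b_k$ to be in a thermal state with mean occupation $\nu_k$. Outputs and idlers are then in a centered Gaussian state $\rho_\mu$. For row vectors $u,v$ the quadrature $ua^{\rm out}+vc^\dagger+{\rm H.c.}$ has variance
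\begin{equation}
\Gamma(u,v)=\frac{\mu}{2}|uS+v|^2+\frac{1}{2\mu}|uS-v|^2+\sum_k(2\nu_k+1)|(uU)_k|^2.
\label{variance}
\end{equation}
This stays finite for $\mu\to\infty$ only if $v=-uS$. The corresponding operators are the linear combinations of the components of $\alpha+\beta$, where
\begin{equation}
\alpha=U^{-1}(P_Aa^{\rm out}-SP_Ac^\dagger),\qquad \beta=U^{-1}(P_Ba^{\rm out}-SP_Bc^\dagger).
\end{equation}
The operators $\alpha_k$ belong to the sender and the $\beta_k$ to the receiver. In view of Eq.\ (\ref{diagonal}), their only nonzero commutators are
\begin{equation}
[\alpha_k^{\phantom\dagger},\alpha_k^\dagger]=\mp x_k,\qquad[\beta_k^{\phantom\dagger},\beta_k^\dagger]=\mp(1-x_k).
\label{comm}
\end{equation}

We first show that the rate $K$ can be reached, so we set $\nu_k=0$. Take a root $x_k=x>1$. By Eq.\ (\ref{comm}) we may write $\alpha_k=\sqrt{x}\,A$ and $\beta_k=\sqrt{x-1}\,B^\dagger$, with local annihilation operators $A,B$. (In the amplifying case these are the expressions for $\alpha_k^\dagger$ and $\beta_k^\dagger$.) The same two-mode system is described by the canonical pair
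\begin{equation}
A'=\sqrt{x}\,A+\sqrt{x-1}\,B^\dagger,\qquad B'=\sqrt{x}\,B+\sqrt{x-1}\,A^\dagger .
\end{equation}
According to Eq.\ (\ref{variance}), each of these four modes is by itself in a thermal state, and the occupation $n_{A'}$ tends to zero for $\mu\to\infty$.

The occupation $n_B$ diverges in this limit unless $y(P_BS-SP_B)=0$, with $y$ the $k$th row of $U^{-1}$. That equality would imply $1-x=\pm yP_B(SS^\dagger-1)P_By^\dagger\geq0$, so it is excluded. From $\sqrt{x}\,B'=B+\sqrt{x-1}\,A'^\dagger$ we then find $n_B/n_{B'}\to x$. In terms of the thermal entropy $g(\nu)=(\nu+1)\log_2(\nu+1)-\nu\log_2\nu$, subadditivity of the von Neumann entropy $H$ gives
\begin{equation}
H(B)-H(AB)\geq g(n_B)-g(n_{B'})-g(n_{A'})\;\longrightarrow\;\log_2x=-\log_2(1-\eta_k).
\label{hash}
\end{equation}

The hashing inequality \cite{Dev05} states that entanglement can be distilled from many copies of a state at the rate $H(B)-H(AB)$, with one classical message from $A$ to $B$. It applies here after a local truncation of the Fock spaces, which changes the entropies of a finite-energy state arbitrarily little. For a root $x_k<0$ we exchange the roles of the parties, and a root equal to 0 or 1 contributes nothing to $K$. Different roots involve different modes, so the distillations can be carried out side by side. Each produces a nearly pure state, hence correlations between them do not matter and the rates add up to $K$.

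We next show that no protocol does better. The idea is to heat the medium until it can no longer create entanglement, and to note that the hot medium acts as the original one with a known probability. For one-way channels, comparison with an entanglement-breaking channel was used in Ref.\ \cite{Chr17}, and comparison of the two environment states in Ref.\ \cite{Non26}. In our case the modes $b_k$ selected by Eq.\ (\ref{diagonal}) each need their own temperature. We fix $\delta>0$ and take
\begin{equation}
\nu_k=\frac{\eta_k}{1-\eta_k}+\delta,\qquad\text{so that}\quad 2\nu_k+1=|x_k|+|1-x_k|+2\delta .
\label{hot}
\end{equation}

By Eq.\ (\ref{comm}), those $\alpha_k$ and $\beta_k$ that have a nonzero commutator are multiples of creation or annihilation operators of independent local modes. We put these modes in the vacuum. The quadratures of the remaining $\alpha_k,\beta_k$ commute with these modes and with each other, so they can all be squeezed. In this way we obtain a Gaussian product state of the two laboratories, whose quadrature variances satisfy
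\begin{equation}
\Gamma_0(u,-uS)\leq\sum_k\bigl(|x_k|+|1-x_k|+\delta\bigr)|(uU)_k|^2 .
\end{equation}
The last term of Eq.\ (\ref{variance}) minus $\Gamma_0$ is thus a $\mu$-independent quadratic form that is positive definite on the subspace $uS+v=0$. Adding $\frac12\mu|uS+v|^2$ makes it positive definite everywhere, once $\mu$ is large enough. For such $\mu$ the state $\rho_\mu$ of the hot medium is a product state subjected to a random Gaussian displacement, and is therefore separable \cite{Wer01}.

The squeezed vacuum has full Schmidt rank. Any product input vector with a bounded number of incoming photons, arbitrarily entangled with the local memories, can therefore be obtained from it by bounded local operators that act on the idlers. The output for such an input is obtained from $\rho_\mu$ by the same operators, so it is separable. These inputs are dense among the product vectors, and the separable states form a closed convex set. We conclude that the hot medium maps separable states to separable states, memories included.

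A thermal state dominates $(1+\nu)^{-1}|0\rangle\langle0|$, and the final state $\rho$ of a protocol depends linearly and positively on the state of the internal modes at each use. Hence
\begin{equation}
\rho\leq\prod_k(1+\nu_k)^m\,\rho_{\rm hot},
\end{equation}
where $\rho_{\rm hot}$ is the separable state produced by the same protocol with the hot medium. Every private state with key dimension $d$ (in particular, a maximally entangled state) is supported on a projector whose expectation value in any separable state is at most $1/d$ \cite{Hor09,Wil17}. The fidelity of $\rho$ to the target is at most the expectation value of this projector in $\rho$. Letting $\delta\to0$ we arrive at our first result.

\medskip
\noindent{\bf Theorem 1.} {\it For any amplifying or absorbing medium of the form (\ref{io}), with the internal modes in the vacuum, the quantum capacity and the secret-key capacity between the two terminals (with free classical communication and no power constraint) are both equal to $K(S)$. Any protocol with $m$ uses and target dimension $d$ has fidelity at most $2^{mK(S)}/d$.}
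\medskip

If $t\neq0$ and $t'\neq0$, no separate classical line is needed. The protocol exchanges a bounded number of messages, and each can be sent through the medium in one use by a sufficiently bright coherent state.

In the absence of reflection the $\eta_k$ are the eigenvalues of $t^\dagger t$ and $t'^\dagger t'$ (their reciprocals for an amplifier), and we recover the result of Ref.\ \cite{Pir17} for each direction. With reflection the capacity can be much larger than the transmission suggests. For example, if $N_A=N_B=1$ and $S$ is $\zeta$ times a unitary matrix, then
\begin{equation}
K=2\log_2\left(\frac12+\sqrt{\frac14+\frac{|t|^2}{(|\zeta|^2-1)^2}}\,\right).
\end{equation}
This is large even for $|t|\ll1$, provided that the gain or loss $\bigl||\zeta|^2-1\bigr|$ is much smaller than $|t|$.

To find out how $K$ depends on the gain we need a variational formula. Let $S$ be absorbing. Because of Eq.\ (\ref{dual}) we may calculate $K$ from the roots for $S^\dagger$, that is, from the pair of Hermitian forms $P_A-S^\dagger P_AS$ and $P_B-S^\dagger P_BS$. These are the net fluxes injected at the two terminals. Restricted to inputs at $A$, the first form is $1-r'^\dagger r'$ and the sum of the two is $1-r'^\dagger r'-t^\dagger t$. By eigenvalue interlacing, the product of the $N_A$ largest roots is at least
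\[
\frac{\det(1-r'^\dagger r')}{\det(1-r'^\dagger r'-t^\dagger t)}\geq\frac{1}{\det(1-t^\dagger t)} .
\]
Treating $B$ in the same way, we find
\begin{equation}
K(S)\geq K_0(S)\equiv-\log_2\det(1-t^\dagger t)-\log_2\det(1-t'^\dagger t'),
\label{K0}
\end{equation}
with equality if $r=0$ and $r'=0$.

We now place a lossless mirror in front of each terminal. The two mirrors are described by a block-diagonal matrix $\varrho$ with $\|\varrho\|<1$. They replace the incoming amplitudes by $(1-\varrho^\dagger\varrho)^{-1/2}(a^{\rm in}-\varrho^\dagger a^{\rm out})$ and the outgoing amplitudes by $(1-\varrho\varrho^\dagger)^{-1/2}(a^{\rm out}-\varrho a^{\rm in})$. The new scattering matrix is
\begin{equation}
S_\varrho=(1-\varrho\varrho^\dagger)^{-1/2}(S-\varrho)(1-\varrho^\dagger S)^{-1}(1-\varrho^\dagger\varrho)^{1/2}.
\end{equation}
The substitution preserves the net flux at each terminal separately, so $K(S_\varrho)=K(S)$. Moreover,
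\begin{equation}
\det(1-S_\varrho^\dagger S_\varrho^{\phantom\dagger})=\det(1-S^\dagger S)\,\frac{\det(1-\varrho^\dagger\varrho)}{|\det(1-\varrho^\dagger S)|^2}.
\end{equation}
This vanishes for $\|\varrho\|\to1$ and hence has an interior maximum. There the derivative with respect to $\varrho^\dagger$ is zero, which means that
\[
S(1-\varrho^\dagger S)^{-1}-(1-\varrho\varrho^\dagger)^{-1}\varrho=(1-\varrho\varrho^\dagger)^{-1/2}S_\varrho\,(1-\varrho^\dagger\varrho)^{-1/2}
\]
has vanishing diagonal blocks. The matrix $S_\varrho$ is then reflectionless. This is the multimode form of the simultaneous conjugate matching of circuit theory \cite{Rol62}. Together with Eq.\ (\ref{K0}) it gives
\begin{equation}
K(S)=\max_\varrho K_0(S_\varrho).
\label{match}
\end{equation}

The function $-\ln\det(1-t^\dagger t)$ is plurisubharmonic on the matrix ball (it is the potential of the Bergman metric), and $S_\varrho$ is holomorphic in $S$. A continuous supremum of plurisubharmonic functions is plurisubharmonic. Equation (\ref{match}) therefore shows that $K$ is plurisubharmonic on $\|S\|<1$. (Related convexity properties of invariant functions on contraction semigroups are treated in Ref.\ \cite{Nee98}.)

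We apply this to a random medium of arbitrary geometry, made of lossless scatterers and a finite number of amplifying segments. Segment $i$ multiplies all amplitudes that pass through it by $\zeta_i=e^{\gamma_i+i\phi_i}$, with gain $\gamma_i>0$. The lossless parts together are described by a unitary matrix $V$, with blocks labeled 0 for the terminals and 1 for the segments. If $D$ is the diagonal matrix of the factors $\zeta_i$, then
\begin{equation}
S(D)=V_{00}+V_{01}D(1-V_{11}D)^{-1}V_{10}.
\label{network}
\end{equation}
The inverse exists for almost all phases, since $\det(1-V_{11}D)$ is a nonzero polynomial in the $\zeta_i$. We assume that no incoming wave avoids all the segments, meaning that $V_{10}$ is injective. With $R(D)=(1-V_{11}D)^{-1}V_{10}$, unitarity of $V$ implies
\begin{equation}
S(D_1)^\dagger S(D_2)-1=R(D_1)^\dagger(D_1^\dagger D_2^{\phantom\dagger}-1)R(D_2).
\end{equation}
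It follows that the medium is amplifying, and that $(S^\dagger)^{-1}$ is the scattering matrix of the absorbing medium with $\zeta_i=e^{-\gamma_i+i\phi_i}$. The two have the same capacity.

On the polydisc $|\zeta_i|<1$ the matrix (\ref{network}) is holomorphic and strictly contractive, so $K$ is a continuous plurisubharmonic function of the $\zeta_i$. The average of such a function over the phases is convex in the variables $\ln|\zeta_i|$ and nondecreasing in each of them. This proves our second result.

\medskip
\noindent{\bf Theorem 2.} {\it Consider a medium of the form (\ref{network}), with $V$ unitary, $V_{10}$ injective, and independent uniformly distributed phases $\phi_i$. The average capacity $\langle K\rangle$ is a finite convex function of the gains $\gamma_i>0$, and it is nonincreasing in each $\gamma_i$.}
\medskip

The theorem holds for every $V$, so it covers ballistic, diffusive, and localized media alike. It also applies to the broadband frequency average of a single sample, if $V$ and the $\gamma_i$ do not depend on the frequency $\omega$ and $\phi_i=\omega\tau_i$ with rationally independent delays $\tau_i$. Some average is essential. A Michelson interferometer with amplifying arms has $t=t'=\frac12(\zeta_1-\zeta_2)$, so its capacity is zero for $\zeta_1=\zeta_2$ and becomes positive when one arm is pumped harder.

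We now turn to the uniformly pumped waveguide of Ref.\ \cite{Two02}, with $N_A=N_B=N$, length $L$, and transport mean free path $l$. Until further notice lengths are measured in units of $4l/3$. We use the standard isotropic model of disorder \cite{Bee97,Bac10}. The amplitudes $\psi=(\psi_+,\psi_-)$ of the right-moving and left-moving waves at position $s$ are $\psi(s)=M(s)\psi(0)$, where the transfer matrix obeys the It\^o equation
\begin{equation}
\dd M=\bigl(\dd\Xi+\tfrac12\dd s\pm\tfrac12a\Sigma\,\dd s\bigr)M,\qquad
\Xi=\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad M(0)=1 .
\label{sde}
\end{equation}
The complex Brownian matrix $W$ has $\dd W_{ij}\dd W_{kl}=0$. For a reciprocal medium $\dd W_{ij}\dd\bar W_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\dd s/(N+1)$, and for a nonreciprocal medium $\dd W_{ij}\dd\bar W_{kl}=\delta_{ik}\delta_{jl}\dd s/N$. The gain per unit length $a>0$ defines the amplification length $l_a=(2a)^{-1/2}$. We will take first $N\to\infty$, and then the diffusive limit $a\to0$ at fixed $\xi=L/l_a$. In that limit the laser threshold is at $\xi=\pi$ \cite{Two02}.

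The amplifying waveguide has a scattering matrix almost surely, because $\det M_{22}$ is, up to a deterministic factor, a conformal local martingale and so never hits zero. The solutions of Eq.\ (\ref{sde}) for the two signs satisfy $M_+^\dagger\Sigma M_-^{\phantom\dagger}=\Sigma$, which is equivalent to $S_+^\dagger S_-^{\phantom\dagger}=1$. By Eq.\ (\ref{dual}) we may therefore work with the absorbing waveguide from now on.

We introduce the generating function
\begin{equation}
F=\frac1N\Tr\ln(1-T),\qquad T=Z'S^\dagger ZS,\qquad Z=zP_A+wP_B,\qquad Z'=zP_A+w'P_B,
\end{equation}
with $0<z\leq1$ and $|w|,|w'|\leq1$. At $z=1$, $w=\bar w'=e^{i\theta}$ we find from Eq.\ (\ref{counting}) that
\begin{equation}
J_N(\theta)\equiv{\rm Re}\,i(w\partial_wF-w'\partial_{w'}F)=\frac1N\sum_k\frac{\eta_k\sin\theta}{1-2\eta_k\cos\theta+\eta_k^2}.
\label{JN}
\end{equation}
Each term equals $\sum_{m\geq1}\eta_k^m\sin m\theta$, so the capacity is
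\begin{equation}
K=\frac{N}{\ln2}\int_0^\pi\dd\theta\,(1-\theta/\pi)J_N(\theta).
\label{KJ}
\end{equation}

We need a bound on $F$ that holds up to $z=|w|=|w'|=1$. Since $|v^\dagger Tv|\leq|v|\,|Sv|$, the Hermitian part of $1-T$ is at least $\frac12(1-S^\dagger S)$. The ordered singular values of a matrix are not smaller than the ordered eigenvalues of its Hermitian part \cite{Bha97}. The Hilbert-Schmidt norm of the resolvent thus satisfies
\begin{equation}
\frac1N\|(1-T)^{-1}\|_2^2\leq4Y,\qquad Y=\frac1N\Tr(1-S^\dagger S)^{-2}.
\end{equation}
Consequently the first derivatives of $F$ with respect to $z,w,w'$ are bounded by a constant times $Y^{1/2}$, and the second derivatives by a constant times $Y$.

To estimate $Y$, let $\Psi(s)$ be the matrix that maps the incoming amplitudes $(\psi_+(0),\psi_-(L))$ to $\psi(s)$. The flux balance reads $1-S^\dagger S=a\int_0^L\Psi^\dagger\Psi\,\dd s$. The trace of the inverse square of a positive matrix is a convex function, hence
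\[
NY\leq\frac{1}{a^2L^3}\int_0^L\dd s\,\|\Psi^{-1}\|_4^4,\qquad\Psi^{-1}=P_AM(s)^{-1}+P_BM(L)M(s)^{-1},
\]
where $\|M\|_4^4=\Tr(MM^\dagger)^2$. For either sign in Eq.\ (\ref{sde}), the drift of $\|M\|_4^4$ is at most a constant times $\|M\|_4^4+N^{-1}(\Tr MM^\dagger)^2\leq3\|M\|_4^4$. It follows that $\langle\|M(s)\|_4^4\rangle\leq2Ne^{Cs}$, with $C$ independent of $N$. Since $M_-^{-1}=\Sigma M_+^\dagger\Sigma$, and $M(L)M(s)^{-1}$ is distributed as $M(L-s)$, we obtain
\begin{equation}
\sup_N\,\langle Y\rangle<\infty\quad\text{at fixed }a,L.
\label{Ybound}
\end{equation}

Next we derive an equation for the dependence of $F$ on the length $s$ of the waveguide, for $z<1$ and $0<|w|,|w'|<1$. Writing the form $Z'^{-1}-S^\dagger ZS$ in terms of $\psi(0)$, we have
\begin{equation}
\det(1-T)=\frac{(zw')^N\det Q}{|\det M_{22}|^2},\qquad Q=\diag(1/z,-z)+M^\dagger\Omega M,\qquad\Omega=\diag(-w,1/w').
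\end{equation}
With $\sigma=1/w'-w$, the It\^o rules give
\begin{equation}
\dd Q=M^\dagger[\sigma(\dd\Xi+\dd s)-a\Sigma\Omega\,\dd s]M,\qquad
\dd\ln|\det M_{22}|^2=N(1+a)\dd s+2\,{\rm Re}\Tr r\,\dd W^\dagger .
\end{equation}
Let $G=MQ^{-1}M^\dagger$, and let $NG_1$ and $NG_2$ be the traces of its diagonal blocks. Then
\[
\dd\ln\det Q=\sigma\Tr G\,\dd\Xi+\Tr G(\sigma-a\Sigma\Omega)\,\dd s-\tfrac12\sigma^2\Tr(G\,\dd\Xi)^2,
\]
and for both types of medium $\Tr(G\,\dd\Xi)^2=[2NG_1G_2+O(\|G\|^2)]\,\dd s$. The two traces can be eliminated by means of $\partial_wF=-G_1$ and $\partial_{w'}F=1/w'-G_2/w'^2$. The result is
\begin{align}
&\dd F=-{\cal H}(w,w',\partial_wF,\partial_{w'}F)\,\dd s+\dd{\cal E},\qquad F|_{s=0}=\ln(1-zw)+\ln(1-zw'),\label{HJ}\\
&{\cal H}(w,w',p,p')=[w'+(1-ww')p]\,[w+(1-ww')p']+a(wp+w'p').\label{ham}
\end{align}

The remainder ${\cal E}$ is small. Indeed, $G=\Psi(1-T)^{-1}Z'\Psi^\dagger$, with $\Psi$ evaluated at the right end of the waveguide, so $\|G\|\leq2/(1-\|Z\|\|Z'\|)$. Therefore $\dd{\cal E}$ consists of a drift of order $1/N$ and a martingale term with quadratic variation of order $1/N^2$. Its coefficients, and $F$ itself, are holomorphic in $w,w'$. By Cauchy's estimates the same bounds hold for the derivatives of ${\cal E}$, and the derivatives of $F$ are bounded. All these bounds are deterministic, independent of $N$, and uniform on compact subsets of $0<|w|,|w'|<1$.

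Equation (\ref{HJ}) is of Hamilton-Jacobi type and can be solved by characteristics, as was done for Brownian motion on the general linear group in Ref.\ \cite{Dri22}. The characteristics play the role of the semiclassical equations used for transmission eigenvalues in Refs.\ \cite{Naz94,Gas24}. We write ${\bf w}=(w,w')$ and ${\bf p}=(p,p')$, and consider a solution of
\begin{equation}
\dot{\bf w}={\cal H}_{\bf p},\qquad\dot{\bf p}=-{\cal H}_{\bf w},\qquad w'=\bar w,\quad p'=\bar p,\qquad p(0)=-\frac{z}{1-zw(0)},
\label{char}
\end{equation}
that stays in $0<|w|<1$ for $0\leq s\leq L$. The difference $\nabla F(s,{\bf w}(s))-{\bf p}(s)$ vanishes at $s=0$. Apart from the contribution of ${\cal E}$, its derivative is
\[
-[{\cal H}_{\bf w}({\bf w},\nabla F)-{\cal H}_{\bf w}({\bf w},{\bf p})]-\nabla^2F\,[{\cal H}_{\bf p}({\bf w},\nabla F)-{\cal H}_{\bf p}({\bf w},{\bf p})],
\]
with $\nabla^2F$ the Hessian. This is bounded by a constant times $|\nabla F-{\bf p}|$. For $z<1$, Gronwall's inequality then gives
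\begin{equation}
\bigl\langle|\nabla F(L,{\bf w}(L))-{\bf p}(L)|^2\bigr\rangle=O(N^{-2}).
\label{gronwall}
\end{equation}

The equations (\ref{char}) conserve ${\cal H}$ and $J=-2\,{\rm Im}\,wp$. We set ${\cal H}=2aE$ and $J=\sqrt{2a}\,j$, and use the variables $\lambda=|w|^2/(1-|w|^2)$ and $\varphi=\arg w$. With $q=\lambda(1+\lambda)$, Eq.\ (\ref{ham}) gives
\[
\tfrac12\dot\lambda={\rm Re}\,wp+\lambda+aq,\qquad q{\cal H}=\lambda^2+2(\lambda+aq)\,{\rm Re}\,wp+|wp|^2 .
\]
Eliminating ${\rm Re}\,wp$, and adding the equation for the phase, we find
\begin{equation}
\dot\lambda^2=2a{\cal P}_a(\lambda),\qquad\dot\varphi=\frac{\sqrt{2a}\,j}{2q},\qquad{\cal P}_a(\lambda)=4q\,(\lambda+E+\tfrac12aq)-j^2 .
\label{quad}
\end{equation}
It is convenient to parametrize the constants of the motion by $h>0$ and real $\kappa$,
\begin{equation}
E=\kappa^2-h,\qquad j=2\kappa\sqrt{h(1+h)} .
\label{param}
\end{equation}
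Then ${\cal P}_0(h+u)=4\Delta(u)$, with
\begin{equation}
\Delta(u)=(u+h)(u+h+1)(u+\kappa^2)-h(h+1)\kappa^2 .
\end{equation}
For small $a$ the largest zero $\lambda_*$ of ${\cal P}_a$ is simple and close to $h$.

For $z=1$ the initial condition in Eq.\ (\ref{char}) is solved by $w(0)=\chi/(\chi-1)$ and $p(0)=\chi-1$, which gives ${\cal H}=1+2a\,{\rm Re}\,\chi$ and $J=-2\,{\rm Im}\,\chi$. We thus need $\chi=E-1/2a-ij\sqrt{a/2}$. To leading order in $a$ one has $\lambda(0)=1/4a$ and $\dot\lambda(0)=-3/8a$. Hence $\lambda$ first decreases to $\lambda_*>0$ and then increases to infinity. The path reaches the unit circle at the position $s=l_a\xi_a$ and at the angle $\theta_a$, given by
\begin{equation}
\xi_a=\left(\int_{\lambda_*}^{\lambda(0)}+\int_{\lambda_*}^\infty\right)\frac{\dd\lambda}{\sqrt{{\cal P}_a}},\qquad
\theta_a=\varphi(0)+\left(\int_{\lambda_*}^{\lambda(0)}+\int_{\lambda_*}^\infty\right)\frac{j\,\dd\lambda}{2q\sqrt{{\cal P}_a}} .
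\end{equation}

After the shift $\lambda=\lambda_*+u$, the integrands and their first derivatives with respect to $h,\kappa$ are bounded by a constant times $u^{-1/2}(1+u)^{-1}$. This bound is uniform for small $a$ and for $(h,\kappa)$ in a compact set. The derivatives of $\lambda(0)$ stay bounded for $a\to0$, while $\varphi(0)$ tends to zero together with its derivatives. Therefore $(\xi_a,\theta_a)$ converges, locally uniformly and with first derivatives, to
\begin{equation}
\xi=\int_0^\infty\frac{\dd u}{\sqrt{\Delta(u)}},\qquad
\theta=\int_0^\infty\frac{\kappa\sqrt{h(1+h)}\;\dd u}{(u+h)(u+h+1)\sqrt{\Delta(u)}} .
\label{elliptic}
\end{equation}

These two equations determine $h$ and $\kappa$ uniquely. To see this, note that the coefficients of $u$ and $u^2$ in $\Delta$ increase with $h$ and $\kappa^2$, so that $\partial_h\xi<0$ and $\partial_\kappa\xi<0$ for $\kappa>0$. The substitution $u=hv$ gives, for $\kappa>0$,
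\begin{equation}
\theta=\int_0^\infty\frac{\dd v}{(1+v)(1+h+hv)}\left[(1+v)\Bigl(1+\frac{hv}{1+h}\Bigr)\Bigl(1+\frac{hv}{\kappa^2}\Bigr)-1\right]^{-1/2}.
\label{thetav}
\end{equation}
This shows that $\partial_h\theta<0$, $\partial_\kappa\theta>0$, and $0<\theta<\pi$. The Jacobian is thus nonzero for $\kappa>0$, and by symmetry for $\kappa<0$. It is also nonzero at $\kappa=0$, where $\partial_h\xi<0$, $\partial_h\theta=0$, and $\partial_\kappa\theta>0$.

Furthermore, $\xi\to0$ if $h+\kappa^2\to\infty$, and $\xi\to\infty$ if $h+\kappa^2\to0$. If $h\to0$ while $\kappa$ stays away from zero, then $|\theta|\to\pi$ by Eq.\ (\ref{thetav}). The map (\ref{elliptic}) is therefore a proper local diffeomorphism from the half-plane $h>0$ to the simply connected strip $\xi>0$, $|\theta|<\pi$. Such a map is a diffeomorphism. Through Eq.\ (\ref{param}) it defines a smooth function $j(\xi,\theta)$, which is bounded at fixed $\xi$.

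We can now take the limits. Fix $\xi$ and $\theta_1\in(\pi/2,\pi)$. For small $a$, the map $(\xi_a,\theta_a)$ has a continuous inverse on a neighborhood of $\{\xi\}\times[0,\theta_1]$. The resulting function $j_a(\xi,\theta)$ converges uniformly to $j(\xi,\theta)$ for $a\to0$.

At fixed $a$ and $\theta\in[0,\theta_1]$, we choose the characteristic that reaches $e^{i\theta}$ at $s=L+\varepsilon$. We then lower $z$ slightly below 1 at fixed $w(0)$, so that the path remains in $0<|w|<1$ up to $s=L$. By taking first $\varepsilon$ and then $1-z$ small, we bring $(z,w(L),J)$ as close as we wish to $(1,e^{i\theta},\sqrt{2a}\,j_a)$. Equation (\ref{gronwall}) applies to this path. By Eq.\ (\ref{Ybound}), the mean error made in moving $\nabla F$ from $(z,w(L))$ to $(1,e^{i\theta})$ is small uniformly in $N$. Hence
\begin{equation}
\lim_{N\to\infty}\bigl\langle|J_N(\theta)-\sqrt{2a}\,j_a(\xi,\theta)|\bigr\rangle=0 .
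\end{equation}

Equation (\ref{Ybound}) also allows us to integrate this limit over $[0,\theta_1]$, by dominated convergence. For $\theta>\theta_1$ we see from Eq.\ (\ref{JN}) that $0\leq J_N(\theta)\leq J_N(\theta_1)$, so the rest of the integral in Eq.\ (\ref{KJ}) is at most $(\pi-\theta_1)^2J_N(\theta_1)$. We let $N\to\infty$, then $a\to0$, and finally $\theta_1\to\pi$. Restoring the unit of length, we arrive at our third result.

\medskip
\noindent{\bf Theorem 3.} {\it Consider the waveguide (\ref{sde}), reciprocal or not, with gain or absorption. Let ${\cal G}=4Nl/3L$, and let $j(\xi,\theta)$ be defined by Eqs.\ (\ref{param}) and (\ref{elliptic}). For every fixed $\xi=L/l_a>0$,}
\begin{equation}
\lim_{L/l\to\infty}\;\limsup_{N\to\infty}\left\langle\left|\frac{K}{\cal G}-\frac{\Phi(\xi)}{\ln2}\right|\right\rangle=0,\qquad
\Phi(\xi)=\xi\int_0^\pi\dd\theta\,(1-\theta/\pi)\,j(\xi,\theta).
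\label{result}
\end{equation}
\medskip

The capacity is thus self-averaging and proportional to the dimensionless conductance ${\cal G}$ of the unpumped waveguide.

The function $\Phi$ is convex and nonincreasing in $\xi^2$. To see this, concentrate the gain in thin equidistant layers. Random phases in the layers do not change the distribution of $K$, since they can be absorbed into $W$. Theorem 2 therefore applies. When the layers become dense at fixed $N$, the transfer matrix converges to that of Eq.\ (\ref{sde}). The estimate (\ref{Ybound}) holds uniformly in this limit, with a sum in place of the integral over $s$, so $\langle K\rangle$ converges as well.

The limiting forms of $\Phi$, which we do not need for any of the proofs, follow by expanding the elliptic integrals (\ref{elliptic}). For $\xi\ll1$ and $\theta\gg\xi^2$ one has $j\approx\xi^{-1}\cot(\theta/2)\ln(\theta/\xi^2)$, which gives $\Phi\approx4\ln^2\xi$. The infinite capacity of the lossless waveguide is thus approached only logarithmically. For $\xi\gg1$, a regime that is physical for absorption, one has $j\approx16e^{-\xi}\sin\theta$ and $\Phi\approx16\xi e^{-\xi}$.

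At the laser threshold the mean transmission and the spontaneous emission both diverge, but $\Phi$ is continuous there. Numerical integration gives $\Phi(\pi)\approx2.7$, so the capacity approaches
\begin{equation}
K_{\rm threshold}=\frac{\Phi(\pi)}{\ln2}\,{\cal G}\approx3.9\,{\cal G}
\end{equation}
qubits per use. The single-mode classical capacity of Ref.\ \cite{Two02} loses all dependence on the disorder at threshold. The quantum capacity keeps its Ohmic dependence on $l/L$, and it is the number of qubits per unit of conductance that is universal.

In conclusion, we have found the unconstrained quantum and secret-key capacities of a two-terminal linear medium with quantum-limited gain or absorption, as an explicit function of its scattering matrix. Gain and absorption give the same capacity. Extra gain can help in a particular sample at a particular frequency, but not on average over the propagation phases. For a many-mode diffusive waveguide the capacity is the conductance times a universal function of $L/l_a$. We have not treated incomplete population inversion, media that amplify some waves while absorbing others, or a constraint on the input power.

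\end{document}
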